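\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[The optimal Bobkov--Ledoux inequality]{The optimal constant in the Bobkov--Ledoux logarithmic Sobolev inequality for Cauchy--type densities with $\beta\ge n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the best constant in the logarithmic Sobolev inequality with weight $(1+|x|^2)^2$ for the Cauchy-type density $C_\beta(1+|x|^2)^{-\beta}$ on $\R^n$, for every $n\ge2$ and $\beta\ge n$. The constant is explicit, and is given by the spectral gap of a Fokker--Planck equation having this density as steady state. For $n/2<\beta<n$ we show that the spectral gap no longer gives the right constant. On the line, we also improve the constants obtained by Furioli, Pulvirenti, Terraneo and Toscani for the weights $(1+x^2)^\alpha$ with $\alpha>3/2$.
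\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with best constants in weighted logarithmic Sobolev inequalities for the Cauchy-type densities
\begin{equation}\label{cau}
f_\beta(x)=\frac{C_\beta}{(1+|x|^2)^\beta},\qquad x\in\R^n,\quad \beta>\frac n2 .
\end{equation}
Let $X$ be a random vector with density $f_\beta$. For a random variable $Y\ge0$ write $\Ent[Y]=E(Y\log Y)-E(Y)\log E(Y)$. Given $\alpha>1$, we denote by $\rho_n(\alpha,\beta)$ the largest $\rho$ such that
\begin{equation}\label{LS}
\Ent\left[\phi^2(X)\right]\le\frac2\rho\,E\left\{(1+|X|^2)^\alpha|\nabla\phi(X)|^2\right\}
\end{equation}
for all bounded smooth functions $\phi$ on $\R^n$.

Bobkov and Ledoux \cite[Theorem 3.4]{BL} proved that
\begin{equation}\label{BL}
\rho_n(2,\beta)\ge2\beta-2\qquad\text{if }\beta\ge\frac{n+1}2,\ \beta>1 .
\end{equation}
In dimension one, Furioli, Pulvirenti, Terraneo and Toscani \cite{FPTT} extended this result to all exponents $1<\alpha<\beta$. They regard $f_\beta$ as the steady state of a Fokker--Planck equation with diffusion coefficient $(1+x^2)^\alpha$, and apply the Bakry--\'Emery criterion \cite{BE}. In the range where it is strongest, their main theorem reads
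\begin{equation}\label{FPTT}
\rho_1(\alpha,\beta)\ge2\beta-\alpha\qquad\text{if }\frac32\le\alpha<\beta .
\end{equation}

Other work has focused on the growth of the weight. The smallest possible order is $|x|^2\log|x|$, and it is reached in every dimension \cite{CGW}; see also \cite{Sau}. Huguet \cite{Hu2} obtained explicit constants for weights of this order when $n=1$, where his constant is optimal, and when $n\ge3$ and $\beta\le n-1$.\footnote{In the introduction of \cite{Hu2} the factor $2/\rho$ of Bobkov and Ledoux is quoted as $1/(2\beta-1)$. The factor proved in \cite{BL} is $1/(\beta-1)$, and the smaller one is impossible for large $\beta$ by Theorem \ref{main} below.} Sharp Poincar\'e and Beckner inequalities with weight $1+|x|^2$ can be found in \cite{BJM,BGS,Hu1}. For the Bobkov--Ledoux inequality itself, we know of only two cases in which the best constant was available. If $\beta=n\ge2$, stereographic projection turns it into the inequality on the round sphere, and $\rho_n(2,n)=4n$. If $n=1$ it becomes the ultraspherical inequality, and $\rho_1(2,\beta)=2\beta-1$. Both go back to Mueller and Weissler \cite{MW}.

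Our main result is that, for all $n\ge2$ and $\beta\ge n$, the constant $\rho_n(2,\beta)$ is equal to
\begin{equation}\label{lambda}
\lambda=(1+\gamma)(2\beta-1+\gamma)=2\beta-2+n+(n+2)\gamma,
\end{equation}
where
\begin{equation}\label{gamma}
\gamma=\sqrt{\Big(\beta-1-\frac n2\Big)^2+n-1}-\Big(\beta-1-\frac n2\Big)
\end{equation}
is the positive root of $\gamma(\gamma+2\beta-n-2)=n-1$. In this range $\lambda$ is the spectral gap of the Fokker--Planck equation
\begin{equation}\label{FP}
\partial_tf=\Delta\big((1+|x|^2)^2f\big)+2(\beta-2)\dv\big(x(1+|x|^2)f\big),
\end{equation}
whose steady state is $f_\beta$. We also prove that $\rho_n(2,\beta)$ is strictly smaller than the spectral gap when $n/2<\beta<n$.

The pointwise criterion used in \cite{FPTT} does not apply to \eqref{FP} when $\beta>n\ge2$. Indeed, the Bakry--\'Emery curvature in the directions orthogonal to $x$ is $4(n-1)+2(\beta-n)(1-|x|^2)$, which is unbounded from below. We use instead the integral form of the criterion \cite{BE,BGL}, and integrate by parts so as to produce squares that vanish on the first eigenfunctions. Integration by parts of this kind is classical on the sphere \cite{BE,DEKL}. Its use to reduce entropy estimates to the sign of a polynomial was made systematic by J\"ungel and Matthes \cite{JM}, and our separate treatment of radial and angular derivatives is inspired by Dolbeault, Esteban and Loss \cite{DEL}. The new ingredients are the identity of Lemma \ref{quad} and the vector field of Lemma \ref{cubic}.

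The paper is organized as follows. In Section \ref{sec:FP} we compute the spectral gap of \eqref{FP}. Section \ref{sec:LS} contains the main theorem and its proof. In Section \ref{sec:one} we return to the line and improve \eqref{FPTT} for every $\alpha>3/2$.

\section{The Fokker--Planck equation and its spectral gap}\label{sec:FP}

In this section $n\ge2$ and $\beta>n/2$. We set
\[
d=n-1,\qquad \nu=2\beta-n-1,\qquad d\mu=f_\beta\,dx,\qquad \Gamma(F)=(1+|x|^2)^2|\nabla F|^2 .
\]
For $F=f/f_\beta$, equation \eqref{FP} becomes $\partial_tF=LF$, where
\[
LF=f_\beta^{-1}\dv\big((1+|x|^2)^2f_\beta\nabla F\big).
\]
Write $x=(\tan r)\,\omega$, with $0<r<\pi/2$ and $\omega\in\mathbb S^d$, and let
\[
S=\sin^2r,\qquad q=\frac1{S(1-S)},\qquad m=\sin^dr\,\cos^\nu r,\qquad b=\frac{m'}m .
\]
Primes denote derivatives in $r$, and $\av{\cdot}$ denotes the mean over $\mathbb S^d$ at fixed $r$. The measure $\mu$ is proportional to $m\,dr\,d\omega$, and
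\[
\Gamma(F)=F_r^2+q|\nabla_\omega F|^2,\qquad LF=F_{rr}+bF_r+q\Delta_\omega F .
\]

\subsection{An invariant class of functions}
Put $\gamma_0=0$. For $\ell\ge1$ let $\gamma_\ell$ be the positive root of $\gamma_\ell(\gamma_\ell+\nu-1)=\ell(\ell+d-1)$. This sequence increases, and $\gamma_1=\gamma$. Let $\mathcal P$ be the linear span of the functions
\[
u_{\ell,j}=\sin^{\ell+2j}r\,\cos^{\gamma_\ell}r\;Y_\ell(\omega),\qquad \ell,j=0,1,2,\dots,
\]
where $Y_\ell$ is any spherical harmonic of degree $\ell$. These are bounded smooth functions on $\R^n$. Since $q=\sin^{-2}r+\cos^{-2}r$, differentiation gives
\begin{equation}\label{tri}
Lu_{\ell,j}=-k(k+2\beta-2)\,u_{\ell,j}+2j(2\ell+2j+d-1)\,u_{\ell,j-1},\qquad k=\ell+2j+\gamma_\ell .
\end{equation}
Hence every $F\in\mathcal P$ lies in a finite-dimensional $L$-invariant subspace of $\mathcal P$. We have $\nu+1>0$, and $\nu+\gamma_\ell-1>0$ for $\ell\ge1$. Therefore $mF_r\to0$ at both ends of $(0,\pi/2)$. It follows that $L$ is symmetric on $\mathcal P$, and that $\int\Gamma(F)\,d\mu=-\int F\,LF\,d\mu<\infty$.

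Let $\mathcal C$ be the space of smooth functions that are constant outside a compact set. We say that $F_i\to F$ \emph{in energy} if $\int\Gamma(F_i-F)\,d\mu\to0$.

\begin{lem}\label{dense}
{\rm(i)} Every bounded smooth $\phi$ with $\int\Gamma(\phi)\,d\mu<\infty$ is the limit, pointwise and in energy, of a uniformly bounded sequence in $\mathcal C$.

{\rm(ii)} Every function in $\mathcal C$ is the limit, uniformly and in energy, of a sequence in $\mathcal P$.
\end{lem}

\begin{proof}
(i) Let $\chi(r)$ be smooth and nonincreasing, equal to $1$ for $r\le\pi/2-2\varepsilon$ and to $0$ for $r\ge\pi/2-\varepsilon$, with $|\chi'|\le2/\varepsilon$. Then $\chi'^2\le16q$. The function $\phi_\varepsilon=\chi\phi-\int_0^r\chi'\av\phi$ belongs to $\mathcal C$ and is bounded by $\sup|\phi|$. It satisfies
\[
\partial_r\phi_\varepsilon=\chi\phi_r+\chi'(\phi-\av\phi),\qquad\nabla_\omega\phi_\varepsilon=\chi\nabla_\omega\phi .
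\]
The Poincar\'e inequality on $\mathbb S^d$ gives $\int q(\phi-\av\phi)^2d\mu\le\int\Gamma(\phi)\,d\mu$. Dominated convergence as $\varepsilon\to0$ proves the claim.

(ii) It is enough to consider $F\in C_c^\infty(\R^n)$. Such a function is a $C^1$ limit of polynomials multiplied by a fixed radial cutoff. Each of these products is a finite sum of terms $h(S)u_{\ell,0}$ with $h\in C^\infty[0,1]$. Now approximate $h$ by polynomials in $C^1[0,1]$, and recall that $u_{\ell,0}$ is bounded and has finite energy.
\end{proof}

\subsection{Poincar\'e inequality with weight}

\begin{thm}[Spectral gap]\label{gap}
Let $X$ have density \eqref{cau}, with $n\ge2$ and $\beta>n/2$. The largest $\lambda_1$ such that
\[
\lambda_1\Var[\phi(X)]\le E\left\{(1+|X|^2)^2|\nabla\phi(X)|^2\right\}
\]
for all bounded smooth $\phi$ is $\lambda_1=\lambda$ if $\beta\ge n$, and $\lambda_1=4\beta<\lambda$ if $\beta<n$.
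\end{thm}

\begin{proof}
On $\mathcal P$ the operator $-L$ is diagonalizable, its kernel consists of the constants, and its eigenvalues are the numbers $k(k+2\beta-2)$ in \eqref{tri}. The least positive $k$ is $\min\{1+\gamma,2\}$, and $\gamma\le1$ if and only if $\beta\ge n$. The values $k=1+\gamma$ and $k=2$ give the eigenvalues $\lambda$ and $4\beta$, with respective eigenfunctions
\begin{equation}\label{eig}
u(x)=\frac{x_1}{(1+|x|^2)^{(1+\gamma)/2}},\qquad v(x)=S-\frac n{2\beta}.
\end{equation}
Lemma \ref{dense} extends the inequality from $\mathcal P$ to all bounded smooth functions.
\end{proof}

\section{The sharp logarithmic Sobolev inequality for Cauchy--type densities}\label{sec:LS}

We can now state the main result.

\begin{thm}[Sharp log--Sobolev for Cauchy--type densities]\label{main}
Let $X$ have density \eqref{cau}, with $n\ge2$, and let $\lambda$ be given by \eqref{lambda} and \eqref{gamma}.

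{\rm(i)} If $\beta\ge n$, every bounded smooth function $\phi$ satisfies
\begin{equation}\label{sharp}
\Ent\left[\phi^2(X)\right]\le\frac2\lambda\,E\left\{(1+|X|^2)^2|\nabla\phi(X)|^2\right\}.
\end{equation}
The constant is optimal. Moreover, the inequality fails if the weight $(1+|x|^2)^2$ is decreased on any set of positive measure.

{\rm(ii)} If $n/2<\beta<n$, then $\rho_n(2,\beta)<4\beta<\lambda$.

In particular, $\rho_n(2,\beta)$ equals the spectral gap if and only if $\beta\ge n$.
\end{thm}

\begin{rem}
The gain over \eqref{BL} is $n+(n+2)\gamma$, so it exceeds the dimension. For example, if $n=3$ and $\beta=17/4$, then $\gamma=1/2$ and $\lambda=12$, while \eqref{BL} gives $13/2$. By the last assertion in (i), inequality \eqref{sharp} cannot be deduced by comparison of weights from the inequalities with logarithmic weights of \cite{CGW,Hu2}. Finally, by the usual equivalence \cite[Chapter 5]{BGL}, for $\beta\ge n$ the relative entropy decays along the semigroup of \eqref{FP} at least like $e^{-2\lambda t}$, and this rate is optimal.
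\end{rem}

The proof rests on an estimate for the time derivative of the Fisher information. Given a smooth function $w$ on $\R^n$, set
\begin{gather*}
p=w_r,\qquad \xi=\sqrt q\,\nabla_\omega w,\qquad A=w_{rr},\qquad B=\sqrt q\,\nabla_\omega p,\\
C=q\nabla_\omega^2w,\qquad\tau=\frac1d\operatorname{tr}C,\qquad C^0=C-\tau\,\mathrm{Id}.
\end{gather*}
Thus $\Gamma(w)=p^2+|\xi|^2$ and $Lw=A+bp+d\tau$. We call $w$ \emph{admissible} if it lies between two positive constants and if, as $r\to\pi/2$,
\begin{equation}\label{adm}
p,\ \xi=O(\cos^{\gamma-1}r),\qquad A,\ B,\ C=O(\cos^{\gamma-2}r).
\end{equation}

\begin{prop}\label{key}
If $\beta>n\ge2$, every admissible function $w$ satisfies
\begin{equation}\label{keyineq}
\int Lw\Big(Lw+\frac{\Gamma(w)}w\Big)d\mu\ge\lambda\int\Gamma(w)\,d\mu .
\end{equation}
\end{prop}

In the next three subsections we assume $\beta>n$, that is $0<\gamma<1$. We use the notation
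\[
\eta=\frac{2\gamma}{1+\gamma},\quad\delta=1-\eta=\frac{1-\gamma}{1+\gamma},\quad D=d+\eta,\quad c=\frac Dd,\quad H=1-(1+\gamma)S .
\]
Note that $|H|\le1$. The equation for $\gamma$ gives
\begin{equation}\label{nulambda}
\nu=\frac d\gamma+1-\gamma,\qquad\lambda=\frac{D(1+\gamma)^2}\gamma .
\end{equation}

\subsection{The quadratic terms}
With $T=\tan r$ we have $\sqrt q=T+1/T$ and $b=d/T-\nu T$. Define
\begin{equation}\label{coef}
\begin{aligned}
\kappa&=\frac1T-T=-\frac{q'}{2q},& G&=\frac1T-\gamma T=\sqrt q\,H,\\
e&=D\Big(\frac T\gamma-\frac1T\Big)=\frac D\gamma\sqrt q\,(1-\gamma-H),\quad& z&=(\gamma+\delta)T-\frac\eta T=\sqrt q\,(\delta-H).
\end{aligned}
\end{equation}
By \eqref{nulambda}, $z=b+e$. The three expressions
\[
Z_1=A-\eta\tau+zp,\qquad Z_2=H\tau+\sqrt q\,p,\qquad Z_3=B-G\xi
\]
are chosen so that they vanish when $w$ is the eigenfunction $u$ in \eqref{eig}.

\begin{lem}\label{quad}
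Let $J=ep^2-2Dp\tau-cG|\xi|^2$. For $0<r<\pi/2$,
\begin{equation}\label{quadid}
\begin{aligned}
\av{(Lw)^2-\lambda\Gamma(w)}+\frac{(m\av J)'}m={}&\av{Z_1^2+D\delta Z_2^2+2c|Z_3|^2}\\
&+c\big(d-1+\delta(1-H^2)\big)\av{d\tau^2-q|\xi|^2}.
\end{aligned}
\end{equation}
The last term is at least $c\av{|C^0|^2}$.
\end{lem}

\begin{proof}
We have $\xi'=B-\kappa\xi$. Integration by parts on $\mathbb S^d$ gives $\av{\xi\cdot B}=-d\av{p\tau}$, and also
\[
d\av{p\tau}'=\av{dA\tau-|B|^2-2d\kappa p\tau},\qquad\av{|\xi|^2}'=-2\av{dp\tau+\kappa|\xi|^2}.
\]
Hence the left-hand side of \eqref{quadid} is the mean of
\begin{multline*}
(A+bp+d\tau)^2+(e'+be-\lambda)p^2+2eAp-2DA\tau+2c|B|^2\\
+2D(G+2\kappa-b)p\tau-\big(\lambda+c(G'+bG-2\kappa G)\big)|\xi|^2 .
\end{multline*}
On the right-hand side we use $\av{|Z_3|^2}=\av{|B|^2+2dGp\tau+G^2|\xi|^2}$. The coefficients of $A^2$, $Ap$, $A\tau$ and $|B|^2$ agree, because $z=b+e$ and $D=d+\eta$. Those of $\tau^2$, $p^2$, $p\tau$ and $|\xi|^2$ agree if, respectively,
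\begin{gather*}
d^2=\eta^2+D(d-\eta),\qquad e'-ze-D\delta q=\lambda,\qquad\eta e+2D\kappa=D(1+\delta)G,\\
G'+bG+2G^2-2\kappa G+\lambda/c=(d-1)q+\delta(q-G^2).
\end{gather*}
The first three relations follow by substituting \eqref{nulambda} and \eqref{coef}, with $T'=1+T^2$. The fourth follows from
\begin{gather*}
G'+bG+G^2=dq-\lambda,\qquad\lambda-\lambda/c=2(1+\gamma),\\
q+G^2-2\kappa G=4+(1-\gamma)^2T^2,\qquad\delta(q-G^2)=2(1-\gamma)+(1-\gamma)^2T^2,
\end{gather*}
where the first equality is a restatement of $Lu=-\lambda u$. This proves \eqref{quadid}.

Since the first nonzero eigenvalue of $-\Delta_\omega$ is $d$,
\[
\av{d\tau^2-q|\xi|^2}=q^2\av{\tfrac1d(\Delta_\omega w)^2-|\nabla_\omega w|^2}\ge0 .
\]
By Bochner's formula on $\mathbb S^d$, this quantity multiplied by $d-1$ equals $\av{|C^0|^2}$. As $|H|\le1$, the last assertion follows.
\end{proof}

\subsection{The cubic terms}
We now subtract a divergence from $Lw\,\Gamma(w)/w$, so that each remaining cubic term contains one of the factors $Z_1,Z_2,Z_3,C^0$. Let $N=d+2\gamma$, and define the following functions of $S$:
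\begin{equation}\label{psi}
\begin{gathered}
\psi=\frac{d+1+2\gamma S}{dN},\qquad\zeta=(1-S)\zeta_0+S\zeta_1,\qquad U=(1-\gamma)(1+\gamma\eta\psi-\zeta H),\\
\sigma=\gamma(1-\gamma)\Big(\psi-\frac Sd\Big),\qquad\vartheta=1-(1-\gamma)D\psi,
\end{gathered}
\end{equation}
where
\begin{equation}\label{zeta}
\zeta_0=1+\frac{\gamma D(d+1)}{dN},\qquad\zeta_1=1-\frac1N+\frac{\gamma\eta}d\Big(1-\frac\gamma N\Big).
\end{equation}
We also need the concave function
\[
\Phi(s)=\Big(1-\frac{2s}{d+2}\Big)\Big(\Theta+\frac{2(d-1)s}{d+2}\Big),\qquad\Theta=1+2\gamma+\eta .
\]
Finally, let $a=D/(D+2\gamma)$ and
\[
a_2=a\big(1+2\gamma(1-\gamma)\psi\big),\quad a_3=a\Big(1-2\gamma(1-\gamma)\frac Sd\Big),\quad a_4=a\Big(1-\frac{2U}{d+2}\Big).
\]

\begin{lem}\label{cubic}
For $w>0$, let
\[
V_1=(ap^2+a_2|\xi|^2)\frac pw,\qquad V_2=(a_3p^2+a_4|\xi|^2)\frac\xi w,\qquad\mathcal D=\frac{(mV_1)'}m+\sqrt q\,\dv_\omega V_2 .
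\]
Then, at every point with $0<r<\pi/2$,
\begin{multline}\label{cubicineq}
Z_1^2+D\delta Z_2^2+2c|Z_3|^2+c|C^0|^2+\frac{Lw\,\Gamma(w)}w-\mathcal D\\
\ge\frac{a^2}{Dw^2}\big(R_1p^4+R_2p^2|\xi|^2+R_3|\xi|^4\big),
\end{multline}
where
\begin{align*}
R_1&=4\gamma-\gamma^2/D-\delta\gamma^2,\\
R_2&=2(1+\sigma)(2\gamma+\eta-d\sigma)+2\gamma(1-\gamma/D)\vartheta-2\gamma(1-\gamma)\zeta,\\
R_3&=\Phi(U)-(1-\gamma^2)\zeta^2-\gamma^2\vartheta^2/D .
\end{align*}
\end{lem}

\begin{proof}
Put $Q=ap^4+(a_2+a_3)p^2|\xi|^2+a_4|\xi|^4$. The product rule gives
\begin{align*}
w\mathcal D={}&ap^2(3A+bp)+a_2\big((A+bp)|\xi|^2+2p\,\xi\cdot(B-\kappa\xi)\big)+a_2'p|\xi|^2\\
&+a_3\big(2p\,\xi\cdot B+d\tau p^2\big)+a_4\big(2C(\xi,\xi)+d\tau|\xi|^2\big)-Q/w .
\end{align*}
Substituting $B=Z_3+G\xi$ and $C=C^0+\tau\,\mathrm{Id}$, we obtain
\begin{equation}\label{split}
Lw\,\Gamma(w)-w\mathcal D=p^2l_1+|\xi|^2l_2-2(a_2+a_3)p\,\xi\cdot Z_3-2a_4C^0(\xi,\xi)+Q/w,
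\end{equation}
with
\begin{align*}
l_1&=(1-3a)A+(1-a)bp+d(1-a_3)\tau,\\
l_2&=(1-a_2)(A+bp)-\big(a_2'+2a_2(G-\kappa)+2a_3G\big)p+\big(d-(d+2)a_4\big)\tau .
\end{align*}
We claim that
\begin{equation}\label{l12}
l_1=(1-3a)Z_1-2a\gamma\delta Z_2,\qquad l_2=(1-a_2)Z_1-2a(1-\gamma)\zeta Z_2 .
\end{equation}
To check this, substitute $A=Z_1+\eta\tau-zp$ and $b=z-e$, and use $(1-a)D=2a\gamma$ and $\eta-\gamma=\gamma\delta$. In $l_1$, the coefficients of $p$ and $\tau$ become
\begin{align*}
2az-(1-a)e&=-2a\gamma\delta\sqrt q,\\
\eta(1-3a)+d(1-a_3)&=2a(\gamma-\eta)+2a\gamma\delta(1-H)=-2a\gamma\delta H,
\end{align*}
as required. For $l_2$, note that $G-\kappa=\sqrt q\,(1-\gamma)S$ and $S'=2\sqrt q\,S(1-S)$. The coefficient of $p$ is then $-2a(1-\gamma)\sqrt q$ times
\[
1+S-\frac{2\gamma}dSH+\Big(\gamma D-\big(d(1+\gamma)+2\gamma^2\big)S\Big)\psi+\frac{4\gamma^2}{dN}S(1-S).
\]
The terms in $S^2$ cancel, because $d(1+\gamma)+2\gamma^2+2\gamma=(1+\gamma)N$. The values at $S=0$ and $S=1$ are $\zeta_0$ and $\zeta_1$, so this expression is $\zeta$. The coefficient of $\tau$ in $l_2$ is
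\[
D-\eta a_2-(d+2)a_4=2aU-2a(1-\gamma)(1+\gamma\eta\psi)=-2a(1-\gamma)\zeta H .
\]
This proves \eqref{l12}.

Insert \eqref{split} and \eqref{l12} in the left-hand side of \eqref{cubicineq}, and complete the squares in $Z_1,Z_2,Z_3$ and $C^0$. We have $1-3a=-2a(1-\gamma/D)$ and $1-a_2=2a\gamma\vartheta/D$. Since $C^0$ is traceless, $C^0(\xi,\xi)^2\le\frac{d-1}d|C^0|^2|\xi|^4$. The left-hand side is therefore at least $w^{-2}$ times
\begin{multline*}
Q-a^2\Big(\Big(1-\frac\gamma D\Big)p^2-\frac{\gamma\vartheta}D|\xi|^2\Big)^2-\frac{a^2\delta}D\big(\gamma p^2+(1+\gamma)\zeta|\xi|^2\big)^2\\
-\frac{d(a_2+a_3)^2}{2D}p^2|\xi|^2-\frac{d-1}Da_4^2|\xi|^4 .
\end{multline*}
Expanding, with $D/a=D+2\gamma$ and $a_2+a_3=2a(1+\sigma)$, gives the stated coefficients.
\end{proof}

\subsection{The sign of the quartic terms}

\begin{lem}\label{pos}
For every integer $d\ge1$, every $\gamma\in(0,1)$ and every $S\in[0,1]$, the numbers $R_1$, $R_2$ and $R_3$ are nonnegative.
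\end{lem}

\begin{proof}
We repeatedly use $\gamma\le\eta\le\min\{1,2\gamma\}$, which gives $d+\gamma\le D\le N$ and $\Theta\ge1+3\gamma$. In particular $0\le(1-\gamma)D\psi\le(1-\gamma)(2+2\gamma)\le2$. Together with \eqref{zeta}, this yields
\begin{equation}\label{bounds}
|\vartheta|\le1,\qquad0\le\zeta_0,\zeta_1\le1+\gamma+\frac\gamma d .
\end{equation}

Clearly $R_1\ge2\gamma$. Next,
\[
0\le d\psi-S=\frac{1+d(1-S)}N\le\frac{d+1}N\le\frac2{1+\gamma},
\]
so that $0\le d\sigma\le(1-\gamma)\eta$. Hence
\[
R_2\ge2\gamma\big(2+\gamma-1-(1-\gamma)(1+2\gamma)\big)=4\gamma^3 .
\]

It remains to treat $R_3$. Since $H=(1-S)-\gamma S$, we can write
\[
U=(1-S)^2U_0+2S(1-S)U_1+S^2U_2,
\]
where
\begin{align*}
U_0&=-\gamma(1-\gamma)\frac{d+1}N,\\
U_1&=(1-\gamma)\Big(1+\gamma\eta\,\frac{\psi(0)+\psi(1)}2+\frac{\gamma\zeta_0-\zeta_1}2\Big),\\
U_2&=(1-\gamma)\big(1+\gamma(\eta\psi(1)+\zeta_1)\big).
\end{align*}
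The number $\zeta^2$ is the same convex combination of $\zeta_0^2$, $\zeta_0\zeta_1$ and $\zeta_1^2$. As $\Phi$ is concave, it suffices to prove that
\[
M_i=\Phi(U_i)-(1-\gamma^2)\zeta_0^{2-i}\zeta_1^i-\frac{\gamma^2}{d+\gamma}\ge0,\qquad i=0,1,2 .
\]

\emph{The case $d\ge2$, $i=0$.} We have $0\le-U_0\le\gamma(1-\gamma)(d+1)/d$, and so $2(d-1)|U_0|/(d+2)\le2\gamma\le\Theta-1$. Consequently
\[
\Phi(U_0)=\Theta-\frac{2|U_0|}{d+2}\Big(d-1-\Theta+\frac{2(d-1)|U_0|}{d+2}\Big)\ge\Theta-2\gamma(1-\gamma)\Big(1-\frac2d\Big).
\]
By \eqref{bounds}, $M_0\ge g(1/d)$, where
\[
g(s)=\Theta-2\gamma(1-\gamma)(1-2s)-(1-\gamma^2)(1+\gamma+\gamma s)^2-\gamma^2s .
\]
The function $g$ is concave. From $\eta=2\gamma-2\gamma^2+\gamma^2\eta$ we get
\[
g(0)=\gamma^2\eta+2\gamma^3+\gamma^4>0,\qquad g(\tfrac12)\ge\gamma\big(1-\tfrac{15}4\gamma+4\gamma^2\big)>0 .
\]
Thus $M_0>0$.

\emph{The case $d\ge2$, $i=1,2$.} Here $\psi\le3/4$, $\zeta_0\le1+3\gamma/2$ and $1/2\le\zeta_1\le2$. Therefore
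\[
0\le U_1\le(1-\gamma)\big(\tfrac34+\tfrac54\gamma+\tfrac34\gamma^2\big)\le1-\gamma^3 .
\]
Moreover
\[
\eta\psi(1)+\zeta_1=1-\frac1N+\frac{2\gamma}d\Big(1+\frac{1-\gamma}N\Big)\le1+\gamma,
\]
so that $0\le U_2\le1-\gamma^3$ as well. By concavity,
\[
\Phi(U_i)\ge\min\{\Phi(0),\Phi(1)\}\ge
\begin{cases}\frac34+\frac32\gamma,&d=2,\\[2pt]1+\frac95\gamma,&d\ge3.\end{cases}
\]
If $d=2$, then \eqref{zeta} gives $(1-\gamma^2)\zeta_1\le\frac12(1+\gamma-2\gamma^3)\le\frac23$. By \eqref{bounds}, the two terms subtracted in $M_i$ add up to at most $\frac23+\frac32\gamma$. If $d\ge3$, then $\zeta_1\le1+\gamma^2$, so $(1-\gamma^2)\zeta_1\le1$, and the two terms add up to at most $1+\frac53\gamma$. In both cases $M_i\ge0$.

\emph{The case $d=1$.} Now $\Phi(s)=\Theta(1-2s/3)$, and
\begin{gather*}
\Theta=\frac{1+5\gamma+2\gamma^2}{1+\gamma},\qquad\zeta_0=\frac{1+5\gamma+8\gamma^2}{(1+\gamma)(1+2\gamma)},\qquad\zeta_1=\frac{2\gamma(1+\gamma)}{1+2\gamma},\\
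U_0=-\frac{2\gamma(1-\gamma)}{1+2\gamma},\qquad U_1=\frac{(1-\gamma)(2+5\gamma+13\gamma^2+10\gamma^3)}{2(1+\gamma)(1+2\gamma)},\\
U_2=\frac{(1-\gamma)(1+2\gamma+6\gamma^2+2\gamma^3)}{1+2\gamma}.
\end{gather*}
With $K=3(1+\gamma)(1+2\gamma)^2$, substitution gives
\begin{align*}
KM_0&=4\gamma+\gamma^2(6-25\gamma+28\gamma^2)+176\gamma^5,\\
(1+\gamma)KM_1&=1+\gamma(7-58\gamma^2+152\gamma^4)+\gamma^2(7-77\gamma^2+258\gamma^4)+88\gamma^7,\\
KM_2&=1+\gamma(11-44\gamma^2+116\gamma^4)+\gamma^2(17-56\gamma^2+116\gamma^4)+28\gamma^7 .
\end{align*}
Each of the five trinomials in parentheses is a quadratic in $\gamma$ or in $\gamma^2$ with negative discriminant. Hence $M_0,M_1,M_2>0$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Proposition \ref{key}]
Since $\av{\dv_\omega V_2}=0$, Lemmas \ref{quad}, \ref{cubic} and \ref{pos} give
\begin{equation}\label{shell}
m\av{(Lw)^2+\frac{Lw\,\Gamma(w)}w-\lambda\Gamma(w)}\ge\big(m\av{V_1-J}\big)',\qquad0<r<\frac\pi2 .
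\end{equation}
By \eqref{nulambda} and $\gamma<1$,
\[
\nu+2\gamma-3=\frac d\gamma+\gamma-2>0 .
\]
By \eqref{adm}, as $r\to\pi/2$ the left-hand side of \eqref{shell} is $O(\cos^{\nu+2\gamma-4}r)$, hence integrable. Likewise $mJ$ and $mV_1$ are $O(\cos^{\nu+2\gamma-3}r)$, hence tend to zero.

As $r\to0$, the function $V_1$ is bounded. With $y=\nabla w(0)$, Taylor's formula gives
\[
p=y\cdot\omega+O(r),\qquad|\xi|^2=|y|^2-(y\cdot\omega)^2+O(r),\qquad\tau=-p/r+O(1).
\]
Thus $J=\frac cr\big(n(y\cdot\omega)^2-|y|^2\big)+O(1)$. The singular term has mean zero on $\mathbb S^d$, so $m\av{V_1-J}=O(r^d)$. Integrating \eqref{shell} over $(0,\pi/2)$ proves \eqref{keyineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $\beta>n$. Let $F\in\mathcal P$, with $F\ge\varepsilon>0$. By \eqref{tri}, the solution $F_t=e^{tL}F$ stays in a finite-dimensional subspace of $\mathcal P$, and tends uniformly to $\int F\,d\mu$ as $t\to\infty$. For $\Psi\in C^2(\R)$, integration by parts gives
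\begin{equation}\label{diss}
\frac{\mathrm d}{\mathrm dt}\int\Psi(F_t)\,d\mu=-\int\Psi''(F_t)\Gamma(F_t)\,d\mu .
\end{equation}
The choice $\Psi(s)=(\varepsilon-s)_+^3$ shows that $F_t\ge\varepsilon$ for all $t\ge0$. Since $\gamma_\ell\ge\gamma$ for $\ell\ge1$, the function $w=\sqrt{F_t}$ is admissible. Its time derivative
\[
\partial_tw=\frac{LF_t}{2w}=Lw+\frac{\Gamma(w)}w
\]
is bounded, and $\Gamma(\partial_tw)=O(\cos^{2\gamma-2}r)$ uniformly in $t$. We may therefore differentiate the Fisher information
\[
I(t)=\int\frac{\Gamma(F_t)}{F_t}\,d\mu=4\int\Gamma(w)\,d\mu
\]
and integrate by parts. Proposition \ref{key} yields
\[
\frac{\mathrm dI}{\mathrm dt}=-8\int Lw\Big(Lw+\frac{\Gamma(w)}w\Big)d\mu\le-2\lambda I(t).
\]
Now take $\Psi(s)=s\log s$ for $s\ge\varepsilon$ in \eqref{diss}. We obtain
\begin{equation}\label{entF}
\Ent[F(X)]=\int_0^\infty I(t)\,dt\le\frac1{2\lambda}\int\frac{\Gamma(F)}F\,d\mu .
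\end{equation}

By Lemma \ref{dense}(ii), \eqref{entF} also holds for $F=\phi^2+\varepsilon$ with $\phi\in\mathcal C$. For this function $\Gamma(F)/F\le4\Gamma(\phi)$, so letting $\varepsilon\to0$ gives \eqref{sharp} on $\mathcal C$. For fixed $\phi\in\mathcal C$ both sides of \eqref{sharp} are continuous in $\beta$, which covers $\beta=n$. Lemma \ref{dense}(i) then extends \eqref{sharp} to all bounded smooth functions.

To prove the remaining assertions, we use the classical expansion around constants (see \cite{Ro}). If $h$ is bounded and $E[h(X)]=0$, then
\begin{equation}\label{exp}
\Ent\left[(1+\varepsilon h(X))^2\right]=2\varepsilon^2E[h^2(X)]+\frac23\varepsilon^3E[h^3(X)]+O(\varepsilon^4).
\end{equation}
Take $\phi=1+\varepsilon u$, with $u$ as in \eqref{eig}. The two sides of \eqref{sharp} then agree at order $\varepsilon^2$. Since $\nabla u\ne0$ almost everywhere, the inequality fails for small $\varepsilon$ if the constant is decreased, or if the weight is decreased on a set of positive measure. This completes the proof of (i).

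If $\beta<n$, take $\phi=1+\varepsilon v$, with $v$ as in \eqref{eig}. For $\alpha=2$ and $\rho=4\beta$, the right-hand side of \eqref{LS} equals $2\varepsilon^2E[v^2(X)]$. The variable $S=|X|^2/(1+|X|^2)$ has the Beta distribution with parameters $n/2$ and $\beta-n/2$. These are different, so $E[v^3(X)]\ne0$. By \eqref{exp}, inequality \eqref{LS} fails for small $\varepsilon$ of the appropriate sign. Together with Theorem \ref{gap}, this proves (ii).
\end{proof}

\section{Smaller weights in one dimension}\label{sec:one}

On the line there are no angular terms, and the computation of Section \ref{sec:LS} with constant coefficients reduces to the finite-dimensional form of the Bakry--\'Emery criterion \cite{BE,BGL}. Combined with the change of variables of \cite{FPTT}, this classical tool already improves \eqref{FPTT}.

\begin{thm}[Log--Sobolev on the line]\label{one}
Let $3/2\le\alpha\le2$ and $\beta>\alpha/2$. Then
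\[
\rho_1(\alpha,\beta)\ge2\beta+\alpha-3 .
\]
If moreover $\beta>5/2$, then $\rho_1(\alpha,\beta)\le2\beta+\alpha-3+3/(2\beta-5)$.
\end{thm}

\begin{rem}
The lower bound exceeds \eqref{FPTT} by $2\alpha-3$, and its error tends to zero as $\beta\to\infty$. For $\alpha>2$ and $\beta>1$, monotonicity of the weight gives $\rho_1(\alpha,\beta)\ge2\beta-1$. Thus \eqref{FPTT} is improved whenever $\alpha>3/2$. We make no new claim for $1<\alpha<3/2$.
\end{rem}

\begin{proof}
As in \cite{FPTT}, let $dy/dx=(1+x^2)^{-\alpha/2}$. In the variable $y$ the weight becomes $1$, and the density is proportional to $e^{-W}$, with $W=(\beta-\alpha/2)\log(1+x^2)$. In this proof primes denote derivatives in $y$. We have
\[
W'=(2\beta-\alpha)\frac{x}{(1+x^2)^{1-\alpha/2}},\qquad W''=(2\beta-\alpha)\frac{1+(\alpha-1)x^2}{(1+x^2)^{2-\alpha}} .
\]
Set $\theta=(2\alpha-3)/(2\beta-\alpha)\ge0$. By Bernoulli's inequality,
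\[
K:=(1+\theta)(W''-\theta W'^2)=(2\beta+\alpha-3)\frac{1+(2-\alpha)x^2}{(1+x^2)^{2-\alpha}}\ge2\beta+\alpha-3 .
\]
Restrict the density to a compact interval, and let $Lw=w''-W'w'$. Suppose that $w$ is smooth and positive, and that $p=w'$ vanishes at the endpoints. Put $Z=p'+\theta W'p$ and $a=(1+\theta)/(1+3\theta)$. The derivatives of $W'p^2e^{-W}$ and of $p^3e^{-W}/w$ have integral zero, and therefore
\[
\int Lw\Big(Lw+\frac{p^2}w\Big)e^{-W}dy=\int\Big(Z^2+(1-3a)Z\frac{p^2}w+a\frac{p^4}{w^2}+Kp^2\Big)e^{-W}dy .
\]
Since $1/3\le a\le1$, we have $(1-3a)^2\le4a$, so the sum of the first three terms is nonnegative. Thus \eqref{keyineq} holds on the interval with constant $2\beta+\alpha-3$. The argument leading to \eqref{entF}, applied to the regular Neumann problem for $L$, gives the logarithmic Sobolev inequality for the restricted and normalized density. Letting the interval increase proves the lower bound.

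By \eqref{exp}, inequality \eqref{LS} implies the Poincar\'e inequality with the same weight and constant $\rho$. Applying it to smooth truncations of $\phi(x)=x$, we get
\[
\rho_1(\alpha,\beta)\,E(X^2)\le E\big((1+X^2)^\alpha\big)\le1+\alpha E(X^2)+E(X^4).
\]
For $\beta>5/2$ we have $E(X^2)=1/(2\beta-3)$ and $E(X^4)=3E(X^2)/(2\beta-5)$, and the upper bound follows.
\end{proof}

\section{Conclusions}
For $\beta\ge n\ge2$, the best constant in the Bobkov--Ledoux inequality is determined by the spectral gap of the Fokker--Planck equation \eqref{FP}, although for $\beta>n$ the curvature of this equation has no lower bound. The threshold $\beta=n$ is exact. Below it the first eigenfunction is radial and has a nonzero third moment, which forces the logarithmic Sobolev constant below the gap. We have not determined the value of $\rho_n(2,\beta)$ in that range, nor the best constants for $\alpha\ne2$.

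\end{document}
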